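# A Strict Upper Bound on the Capacity of Deletion Channels in Terms of Smaller Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the capacity $C_q(d)$ of the $q$-ary i.i.d. deletion channel by the capacity over a smaller alphabet. The best earlier relation of this kind, due to Rahmati and Duman, is $C_{2K}(d)\le C_2(d)+(1-d)\log K$. We prove that for all integers $q>r\ge2$ and all $0<d<1$, in nats,
$$C_q(d)\le C_r(d)+(1-d)\log\frac qr-\frac{d(1-d)}{150}\Big(\frac1r-\frac1q\Big).$$
This needs no divisibility assumption, and it is strictly tighter than the earlier bound for every $K\ge2$. We also prove that, for fixed $0<d<1$,
$$C_q(d)=(1-d)\log\big(q-1+4^{d/(1-d)}\big)-H_b(d)+O(q^{-2}),$$
where $H_b$ is the binary entropy function. Finally, we show that the term subtracted in our bound has the best possible order, both in $(q,r)$ for fixed $d$ and in $d$ for fixed $(q,r)$. The constant $1/150$ is not optimized.

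## I. Introduction

Deletions over alphabets with more than two letters arise when packets are dropped from a finite buffer [1] and when data are stored in DNA. In the basic model, each symbol of a $q$-ary word is removed independently with probability $d$, and the receiver sees the remaining symbols without their positions. By Dobrushin's coding theorem [2], the capacity $C_q(d)$ is a limit of maximal mutual informations. No formula for this limit is known.

Most work has gone into the binary case, so it is useful to transfer bounds from one alphabet to another. Rahmati and Duman [3] did this by dividing a $2K$-ary alphabet into $K$ pairs, which gives
$$C_{2K}(d)\le C_2(d)+(1-d)\log K.\tag{1}$$
Their argument requires one alphabet size to divide the other. It also charges the full $\log K$ for each received symbol, and so leaves open whether (1) can be an equality.

Our main result, Theorem 1, compares any two alphabet sizes $q>r\ge2$. It subtracts from the right-hand side a term proportional to $d(1-d)(1/r-1/q)$. Thus, for every $0<d<1$, the loss $(1-d)\log q-C_q(d)$ relative to the erasure channel increases strictly with each added letter. Theorem 2 determines $C_q(d)$ up to $O(q^{-2})$ for fixed $d$, and shows that $1/r-1/q$ is the true order of this increase. As a numerical example, Theorem 1 and the binary bound of [9] give $C_3(0.1)\le1.099$ bits, whereas (1) gives only $C_3(0.1)\le C_4(0.1)\le1.473$ bits.

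Section II reviews earlier bounds. Section III sets up the model and a decomposition into overlapping subchannels. Section IV proves the main theorem, and Section V examines its tightness. Section VI gives numerical consequences, and Section VII concludes. Logarithms are natural, and rates are in nats unless stated otherwise.

## II. Previous Works

For the binary channel, the genie-aided upper bounds of Fertonani and Duman [5] were sharpened computationally in [6] and [7]. Soysal [8] recently proved $C_2(d)\le(1-d)/4$ bits for $d\ge0.65$. Papailiopoulos [9] gave a computer-assisted approximation of $C_2(d)$ to within $0.0095$ bits for all $d$. The expansion of Kanoria and Montanari [10] implies
$$C_2(d)=\log2+d\log d+O(d)\qquad(d\to0).\tag{2}$$

For larger alphabets, Diggavi and Grossglauser [1] analyzed i.i.d. and Markov codebooks. Their i.i.d. bound is
$$C_q(d)\ge(1-d)\log q-H_b(d)+d\log\frac q{q-1}\qquad\text{for } d<1-\frac1q.\tag{3}$$
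Mercier, Tarokh and Labeau [11] noted that the erasure bound $(1-d)\log q$ is within one bit of capacity. Tavakoli, Nguyen and Bose [12] gave finite-block bounds, including numerical values for $q=3$.

The closest result to ours is (1), from [3] and its journal version [4]. Its proof adapts to any $r$ dividing $q$. We know of no earlier bound of this form for other pairs $(q,r)$, and of none with a subtracted term.

Several of our ingredients come from earlier work. Splitting the channel according to the letters is the idea of [3]. Leaving out one letter at a time is modeled on Han's inequality [13]. Identity (4) below is standard; see, e.g., [9], [12]. Estimating entropies one surviving symbol at a time, against a Markov reference law, is close to the binary converses of [8], [9].

## III. Preliminaries

### A. Channel Model

Fix $0<d<1$ and put $p=1-d$. The input is $X\in\{1,\dots,q\}^N$. Each position belongs to the set of survivors $S=\{t_1<\dots<t_M\}$ with probability $p$, independently of the other positions and of $X$. The output is $Y=(X_{t_1},\dots,X_{t_M})$, and by [2],
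$$C_q(d)=\lim_{N\to\infty}\frac1N\max_{P_X}I(X;Y).$$
Since $Y$ is a function of $(X,S)$,
$$I(X;Y)=H(Y)-NH_b(d)+H(S|X,Y).\tag{4}$$
Error terms in $N$ may depend on $q$ and $d$, but not on the input distribution. We write $Y^{i}=(Y_1,\dots,Y_i)$.

*A Decomposition into Overlapping Subchannels.* For a word $y$ and a letter $a$, let $y^{(a)}$ be $y$ with every $a$ removed. Then $Y^{(a)}$ is the output of a $(q-1)$-ary deletion channel with input $X^{(a)}$. Define
$$J(Y)=\sum_{a=1}^qH(Y|Y^{(a)})-H(Y),$$
and let $J(Y|X)$ be the same expression with every entropy also conditioned on $X$. Summing $I(X;Y)=I(X;Y^{(a)})+I(X;Y|Y^{(a)})$ over $a$ gives
$$(q-1)I(X;Y)=\sum_{a=1}^qI(X;Y^{(a)})+J(Y)-J(Y|X).\tag{5}$$

### B. Local Patterns and Standard Inequalities

We estimate the terms of (5) through three patterns of consecutive symbols.

- A *repeat* is an occurrence of $bb$, for some letter $b$.
- A *return* is an occurrence of $ba^kb$ with $a\ne b$ and $k\ge1$. We call $a$ its middle letter.
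- A return is *open* if it is not immediately followed by its middle letter.

Let $R$, $T$ and $U$ count the repeats, returns and open returns of $Y$. For example, $122123$ has $R=1$, $T=2$ and $U=1$. At most one return ends at each position.

We use the variational inequality
$$D(P\|Q)\ge\mathbb E_Pf-\log\mathbb E_Qe^f.\tag{6}$$
For real $\beta$, the sum of $e^{\beta R}$ over words of length $m\ge1$ is $q(q-1+e^\beta)^{m-1}$. Conditioning on $M$ and applying (6) with $Q$ uniform therefore gives, for fixed $\beta$,
$$H(Y)+\beta\,\mathbb ER\le Np\log(q-1+e^\beta)+O(\log N).\tag{7}$$

## IV. A Strict Upper Bound on $C_q(d)$

**Theorem 1.** *For all integers $q>r\ge2$ and all $0<d<1$,*
$$C_q(d)\le C_r(d)+(1-d)\log\frac qr-\frac{d(1-d)}{150}\Big(\frac1r-\frac1q\Big).\tag{8}$$

The first three lemmas treat the three terms of (5). Open returns enter the bounds on $J(Y)$ and $J(Y|X)$ with the same coefficient, so they cancel. What remains is a saving for each repeat and each return. The fourth lemma shows that an optimal input cannot avoid these patterns.

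Throughout this section $q\ge3$, and
$$\kappa=(q-1)\log\frac q{q-1},\qquad \mu=\frac1{21},\qquad\nu=\frac19,$$
$$\alpha_1=\frac{2\mu}3-\frac{\mu^2}2,\qquad\alpha_2=\frac{2\nu}3-\frac{\nu^2}2+\log(1-\mu).$$

**Lemma 1.** *For any input distribution,*
$$\sum_aI(X;Y^{(a)})\le(q-1)NC_{q-1}(d)+o(N).$$

*Proof.* Let $c_n$ be the largest mutual information of the $(q-1)$-ary channel with input length $n$. Since $c_n/n\to C_{q-1}(d)$, we have $c_n\le nC_{q-1}(d)+o(N)$ uniformly over $n\le N$. Let $N_a$ be the length of $X^{(a)}$. Conditioning on it gives
$$I(X;Y^{(a)})=I(X^{(a)};Y^{(a)})\le\log(N+1)+\mathbb Ec_{N_a}.$$
The claim follows from $\sum_aN_a=(q-1)N$. ∎

**Lemma 2.** *For any input distribution,*
$$J(Y)\le Np\kappa-d\,\mathbb E[\alpha_1R+\alpha_2T-\nu U]+q\log(N+1).$$

*Proof.* Conditioning on $M$ lowers each $H(Y|Y^{(a)})$ by at most $\log(N+1)$ and does not raise $H(Y)$. It therefore suffices to prove $J(Y)\le m\kappa-d\,\mathbb E[\alpha_1R+\alpha_2T-\nu U]$ for an arbitrary random word $Y$ of fixed length $m$.

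Let $\pi_i$ be the conditional law of $Y_i$ given $Y^{i-1}$, and let $A_{i,a}=\mathbf 1\{Y_i=a\}$. Given $Y^{i-1}$ and $Y^{(a)}$, this indicator determines $Y_i$. Hence
$$H(Y|Y^{(a)})=\sum_i\Big[\mathbb EH_b(\pi_i(a))-I(A_{i,a};Y^{(a)}|Y^{i-1})\Big].$$
For any law $\pi$ on $q$ letters,
$$\sum_aH_b(\pi(a))-H(\pi)=-\sum_a(1-\pi(a))\log(1-\pi(a))\le\kappa-\frac12\sum_a\Big(\pi(a)-\frac1q\Big)^2.$$
The middle expression is known as the extropy [14]. The inequality is Taylor's theorem at $1/q$, because $(1-v)\log(1-v)$ has second derivative at least $1$ on $[0,1)$. Consequently $J(Y)\le m\kappa-\Sigma$, where
$$\Sigma=\sum_{i,a}\Big[\frac12\mathbb E\Big(\pi_i(a)-\frac1q\Big)^2+I(A_{i,a};Y^{(a)}|Y^{i-1})\Big].$$
Every term is nonnegative, so $\Sigma\ge d\Sigma$. It remains to prove
$$\Sigma\ge\mathbb E[\alpha_1R+\alpha_2T-\nu U].\tag{9}$$

Fix $2\le i\le m$ and condition on a value of $Y^{i-1}$ with last letter $b$. Write $\pi=\pi_i$. For $a\ne b$, let $F_{i,a}$ indicate that the first letter other than $a$ among $Y_i,\dots,Y_m$ exists and equals $b$. Under the conditioning, $F_{i,a}$ is a function of $Y^{(a)}$, and $\mathbb EF_{i,a}\ge\pi(b)$.

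Apply (6) to the joint law of $(A_{i,a},F_{i,a})$ and the product of its marginals, with $f=A_{i,a}F_{i,a}\log(1-\mu)$. Using $-\log(1-z)\ge z$, we obtain
$$I(A_{i,a};Y^{(a)})\ge\mu\pi(a)\pi(b)+\log(1-\mu)\,\mathbb E[A_{i,a}F_{i,a}].$$
Summed over $a\ne b$, the right-hand side is
$$\mu\pi(b)(1-\pi(b))+\log(1-\mu)\,P(\text{a return starts at position }i-1).\tag{10}$$

For $w\ge0$ and real $v$, completing the square gives
$$\frac12\Big(v-\frac1q\Big)^2+w(1-v)\ge w\Big(1-\frac1q\Big)-\frac{w^2}2\ge\frac{2w}3-\frac{w^2}2.\tag{11}$$
Take $v=\pi(b)$ and $w=\mu\pi(b)$, and use $\pi(b)^2\le\pi(b)$. The square term of $\Sigma$ belonging to $b$ and the first term of (10) then add up to at least $\alpha_1\pi(b)$. After averaging and summing over $i$, the terms used so far contribute at least $\alpha_1\mathbb ER+\log(1-\mu)\mathbb ET$.

Suppose now that $Y^{i-1}$ ends with a return, with middle letter $c$. Since $c\ne b$, the square term belonging to $c$ has not been used. By (11) with $v=\pi(c)$ and $w=\nu$, it is at least
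$$\frac{2\nu}3-\frac{\nu^2}2-\nu(1-\pi(c)).$$
Here $1-\pi(c)$ is the conditional probability that the return is open. A return ending at position $m$ is always open, and the corresponding value $2\nu/3-\nu^2/2-\nu$ is negative, so we may include it as well. These square terms therefore contribute at least $(2\nu/3-\nu^2/2)\mathbb ET-\nu\mathbb EU$. This proves (9). ∎

**Lemma 3.** *For any input distribution,*
$$J(Y|X)\ge d\,\mathbb E[\nu U-\nu^2(R+T)].$$

*Proof.* We may fix $X=x$. Let $S_a$ be the set of survivors carrying the letter $a$, and let $S^{(a)}=S\setminus S_a$. The sets $S_1,\dots,S_q$ are independent and determine $Y$, so
$$H(Y)=\sum_aI(Y;S_a|S_1,\dots,S_{a-1})\le\sum_aI(Y;S_a|S^{(a)})=\sum_aH(Y|S^{(a)}).$$
As $Y^{(a)}$ is a function of $S^{(a)}$, it follows that
$$J(Y)\ge\sum_aI(Y;S^{(a)}|Y^{(a)}).\tag{12}$$

*Step 1: reduction to single survivors.* Fix $a$ and condition on $Y^{(a)}=z_1\cdots z_n$. Write $S^{(a)}=\{u_1<\dots<u_n\}$, with $u_0=0$ and $u_{n+1}=N+1$. This set is uniform over the embeddings of $z$ in $x$.

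Let $e_j$ indicate that some $a$ survives between $u_j$ and $u_{j+1}$. It is a function of $Y$, and it is independent of $u_{<j}$ given $u_{\ge j}$. By the chain rule,
$$I(Y;S^{(a)})\ge\sum_{j=1}^nI(e_j;u_j|u_{>j})=\sum_{j=1}^nI(e_j;u_{\le j}|u_{>j})\ge\sum_{j=1}^nI(e_j;u_j|u_{\ne j}).$$

Call a position a *candidate* for $j$ if it lies strictly between $u_{j-1}$ and $u_{j+1}$ and carries the letter $z_j$. Let $k_j$ be the number of candidates. Let $W_j$ be the number of candidates to the right of $u_j$ minus the number to its left.

Given $u_{\ne j}$, the position $u_j$ is uniform over the candidates. Thus $W_j$ is uniform on $\{1-k_j,3-k_j,\dots,k_j-1\}$, and for real $\theta$ (see Appendix B),
$$\log\mathbb E[e^{\theta W_j}|u_{\ne j}]\le\theta^2(k_j^2-1)/6.\tag{13}$$
Write $I(e_j;u_j|u_{\ne j})$ as the average divergence of the posterior law of $u_j$ from its uniform prior. Drop the terms with $e_j=0$, and apply (6) with $f=\theta W_j$ to the others. Averaging also over $z$, we find
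$$I(Y;S^{(a)}|Y^{(a)})\ge\theta\,\mathbb E\sum_je_jW_j-\frac{\theta^2}6\,\mathbb E\sum_je_j(k_j^2-1).\tag{14}$$

*Step 2: restoring deleted candidates.* Adding to $S$ a candidate other than $u_j$ multiplies the probability of $S$ by $p/d$. It creates a *pair* $z_j=z_{j+1}$ in the new word $Y^{(a)}$. Each survivor set with a marked pair arises in exactly two ways, according to which member was the original survivor. In terms of the new indicators, the old $e_j$ is $e_j\vee e_{j+1}$ if the left member was the original, and $e_{j+1}$ otherwise.

With $V_a=\sum_{\rm pairs}(e_j\vee e_{j+1})$, this gives
$$\mathbb E\sum_je_jW_j=\frac dp\,\mathbb E\sum_{\rm pairs}\big[(e_j\vee e_{j+1})-e_{j+1}\big]=\frac dp\,\mathbb E\sum_{\rm pairs}e_j(1-e_{j+1}),\tag{15}$$
$$\mathbb E\sum_je_j(k_j-1)=\frac dp\,\mathbb E\sum_{\rm pairs}\big[(e_j\vee e_{j+1})+e_{j+1}\big]\le\frac{2d}p\,\mathbb EV_a.$$
Adding an ordered pair of distinct deleted candidates creates a *triple* $z_j=z_{j+1}=z_{j+2}$. In the same way,
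$$\mathbb E\sum_je_j(k_j-1)(k_j-2)=\frac{2d^2}{p^2}\,\mathbb E\sum_{\rm triples}\big[(e_j\vee e_{j+1}\vee e_{j+2})+(e_{j+1}\vee e_{j+2})+e_{j+2}\big].$$
The bracket is at most $e_j(1-e_{j+1})+e_{j+2}+2(e_{j+1}\vee e_{j+2})$. Charge the first term to the left pair of the triple and the other terms to its right pair. A pair $(j,j+1)$ then receives at most
$$e_j(1-e_{j+1})+e_{j+1}+2(e_j\vee e_{j+1})=3(e_j\vee e_{j+1}).$$
So the sum over triples is at most $3V_a$. Since $k^2-1=(k-1)(k-2)+3(k-1)$,
$$\mathbb E\sum_je_j(k_j^2-1)\le6\Big(\frac{d^2}{p^2}+\frac dp\Big)\mathbb EV_a=\frac{6d}{p^2}\,\mathbb EV_a.\tag{16}$$

*Step 3: summing over $a$.* A pair with $e_j=1$ is a return of $Y$ with middle letter $a$, and it is open exactly when $e_{j+1}=0$. Hence (15) sums over $a$ to $(d/p)\mathbb EU$. A pair with $e_j=0$ and $e_{j+1}=1$ is a repeat of $Y$ followed by $a$. Hence $\sum_aV_a\le T+R$. Substituting (14)–(16) into (12) with $\theta=\nu p$ proves the lemma. ∎

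**Lemma 4.** *Take inputs maximizing $I(X;Y)$, along a sequence of lengths $N\to\infty$ for which $\mathbb ER/(Np)\to\rho$ and $\mathbb ET/(Np)\to\tau$. Then $2.6\rho+\tau\ge1/q$.*

*Proof.* Appendix A shows that every input distribution satisfies
$$H(S|X,Y)\le\frac dp\,\mathbb E\Big[R\log\frac{4e}d+T\Big],\tag{17}$$
$$Np^2+2d\,\mathbb ER\ge(1+d)\frac{Np}q-O(1).\tag{18}$$
By (18), $p+2d\rho\ge(1+d)/q$. If $p\le1/q$, this gives $\rho\ge1/(2q)$, which suffices.

Suppose $p>1/q$, so that (3) applies. Substituting (17), and (7) with $\beta=-1$, into (4) gives
$$C_q(d)\le p\log q-H_b(d)+p\Big[\rho-\frac{1-e^{-1}}q\Big]+d\Big[\rho\log\frac{4e}d+\tau\Big].$$
We may assume $2.6\rho\le1/q$. Then the first bracket is at most $-\rho/2$, because $2.6(1-e^{-1})>3/2$. Comparing with (3) and using $\log\frac q{q-1}\ge\frac1q$, we obtain
$$\frac1q\le\rho\Big[\log\frac{4e}d-\frac{1-d}{2d}\Big]+\tau.$$
This bracket is largest at $d=1/2$, where it equals $\log8+\frac12<2.6$. ∎

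### A. Proof of Theorem 1

The constants satisfy
$$\alpha_1-\nu^2=\frac2{63}-\frac1{882}-\frac1{81}>0.018>\frac{2.6}{150},\qquad\alpha_2-\nu^2=\frac1{18}-\log\frac{21}{20}>0.0067>\frac1{150}.$$
Substituting Lemmas 1–3 into (5), the terms in $U$ cancel and
$$(q-1)I(X;Y)\le(q-1)NC_{q-1}(d)+Np\kappa-\frac d{150}\,\mathbb E[2.6R+T]+o(N).$$
Take maximizing inputs. Since $R,T\le N$, there is a subsequence of lengths as in Lemma 4. Dividing by $(q-1)N$ and passing to the limit gives
$$C_q(d)\le C_{q-1}(d)+p\log\frac q{q-1}-\frac{dp}{150}\Big(\frac1{q-1}-\frac1q\Big).$$
Adding these inequalities for the alphabet sizes $r+1,\dots,q$ proves (8). ∎

## V. Tightness of the Bound

We now compute the capacity for large alphabets accurately enough to identify the order of the last term of (8).

**Theorem 2.** *For each fixed $0<d<1$,*
$$C_q(d)=(1-d)\log\big(q-1+4^{d/(1-d)}\big)-H_b(d)+O_d(q^{-2}),$$
*where the implied constant depends only on $d$.*

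### A. Proof of Theorem 2

Put $\beta=(d/p)\log4$, $\Lambda=q-1+e^\beta$ and $\varepsilon=e^\beta/\Lambda=O_d(1/q)$. Let $Q$ be the stationary Markov chain that repeats its last letter with probability $\varepsilon$ and moves to each other letter with probability $1/\Lambda$. Its entropy rate is $\log\Lambda-\beta\varepsilon$. All its initial and transition probabilities are at most $\varepsilon$.

*Lower bound.* We use a symmetric Markov input, as in [1]. The first letter is uniform. Each later letter copies its predecessor with probability $\gamma$, and is otherwise drawn uniformly.

The output of the infinite input is a chain of the same form, with parameter $\sum_{\ell\ge1}pd^{\ell-1}\gamma^\ell=p\gamma/(1-d\gamma)$. Choose $\gamma\in(0,1)$ so that this equals $(e^\beta-1)/\Lambda$. The output chain is then $Q$, and $Y$ is its prefix of length $M$. Let $R_3$ count occurrences of three equal consecutive letters in $Y$. Since $\mathbb E|M-Np|=O(\sqrt N)$,
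$$H(Y)\ge Np(\log\Lambda-\beta\varepsilon)-o(N),\quad\mathbb ER=Np\varepsilon+o(N),\quad\mathbb ER_3=Np\varepsilon^2+o(N).$$

Let $k_j$ count the positions strictly between $t_{j-1}$ and $t_{j+1}$ that carry the letter $Y_j$, where $t_0=0$ and $t_{M+1}=N+1$. Given $X$, $Y$ and the other survivors, $t_j$ is uniform over these positions. Hence $H(S|X,Y)\ge\mathbb E\sum_j\log k_j$. Restoring deleted positions as in Lemma 3 gives
$$\mathbb E\sum_j(k_j-1)=\frac{2d}p\,\mathbb ER,\qquad\mathbb E\sum_j(k_j-1)(k_j-2)=\frac{6d^2}{p^2}\,\mathbb ER_3.$$
Every integer $k\ge1$ satisfies $\log k\ge[(k-1)-\frac12(k-1)(k-2)]\log2$. Therefore
$$H(S|X,Y)\ge\beta\,\mathbb ER-3(d/p)^2(\log2)\,\mathbb ER_3.$$
By (4), $C_q(d)\ge p\log\Lambda-H_b(d)-O_d(\varepsilon^2)$.

*Upper bound.* A *crossing* of a word $y$ is a quadruple $i<j\le i'<j'$ with $y_i=y_{i'}$ and $y_j=y_{j'}$. Let $\Psi$ be the sum of $2^{-(j'-i)}$ over the crossings of $Y$. Appendix A shows that every input distribution satisfies
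$$H(S|X,Y)\le\beta\,\mathbb ER+B\,\mathbb E\Psi,\qquad B=\frac8{dp^2}.\tag{19}$$
Condition on $M=m\ge1$, and let $D$ be the divergence of the law of $Y$ from $Q$ on words of length $m$. Since $Q(y)=e^{\beta R(y)}/(q\Lambda^{m-1})$ and $q\le\Lambda$,
$$H(Y)+\beta\,\mathbb ER\le m\log\Lambda-D.\tag{20}$$

Put $\delta=1/(2B)$ and $L=\delta(e^{2/\delta}-1)/2$. Let $f_i(Y^i)\in[0,2]$, and let $\bar f_i(Y^{i-1})$ be its conditional mean under $Q$. Convexity gives $e^{f_i/\delta}\le1+Lf_i/\delta$. Applying (6) to $f_i/\delta$ given $Y^{i-1}$, and then the chain rule for divergence, we get
$$\mathbb E\sum_if_i\le\delta D+L\,\mathbb E\sum_i\bar f_i.\tag{21}$$

Group the terms of $\Psi$ by their last index $j'$. Each group is at most $\sum_k\binom k22^{-k}=2$. Under $Q$, the event $Y_{j'}=Y_j$ has conditional probability at most $\varepsilon$. Summing over $j$ and $j'$, (21) gives
$$\mathbb E\Psi\le\delta D+L\varepsilon\,\mathbb E\Psi',\qquad\Psi'=\sum_{i<i':\,Y_i=Y_{i'}}(i'-i)2^{-(i'-i)}.$$
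Now group the terms of $\Psi'$ by $i'$. Each group is at most $\sum_kk2^{-k}=2$ and has conditional mean at most $2\varepsilon$ under $Q$. So (21) gives $\mathbb E\Psi'\le\delta D+2L\varepsilon m$.

For $q$ so large that $L\varepsilon\le1$, these two estimates yield $B\,\mathbb E\Psi\le D+2BL^2\varepsilon^2m$. Add (20), average over $m$, and use (4), (19) and $H(M)\le\log(N+1)$. The result is
$$C_q(d)\le p\log\Lambda-H_b(d)+2pBL^2\varepsilon^2.$$
The finitely many remaining values of $q$ are absorbed in the implied constant. ∎

### B. The Order of the Gap

**Corollary 1.** *For $q>r\ge2$ and $0<d<1$, let $G=C_r(d)+(1-d)\log(q/r)-C_q(d)$.*

1. *For fixed $d$, $G=\Theta(1/r-1/q)$, uniformly over all $q>r\ge2$.*
2. *For fixed $q$ and $r$, $G=\Theta(d(1-d))$, uniformly over $0<d<1$.*

*Proof.* Both lower bounds are Theorem 1. Theorem 2 gives
$$G=p\big(4^{d/p}-1\big)\Big(\frac1r-\frac1q\Big)+O_d(r^{-2}).\tag{22}$$
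Since $r^{-2}\le\frac32(1/r-1/q)$, the first statement follows.

For the second, put $\Delta_q=p\log q-C_q(d)$, so that $G=\Delta_q-\Delta_r$. The erasure bound gives $\Delta_r\ge0$, whence $G\le p\log q$. A uniform input in (4) gives $\Delta_q\le H_b(d)$, and Theorem 1 gives $\Delta_r\ge\Delta_2$. Hence $G\le H_b(d)-\Delta_2$, which is $O(d)$ as $d\to0$ by (2). ∎

## VI. Some Implications

With $r=2$ and $q=2K\ge4$, Theorem 1 reads
$$C_{2K}(d)\le C_2(d)+(1-d)\log K-\frac{d(1-d)}{300}\Big(1-\frac1K\Big).$$
This improves (1) for every $0<d<1$, whichever binary upper bound is substituted. The explicit gain is numerically small, because of the constant.

For odd alphabets the numerical gain is much larger, since (1) applies only after the alphabet is enlarged by one letter. Table I treats $q=3$ using the binary bounds of [9]. It also lists the normalized capacities of length-10 blocks reported in [12], which are upper bounds on $C_3(d)$.

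**Table I. Bounds on $C_3(d)$, in bits.**

| $d$ | Upper bound from (1) | Upper bound from [12] | Upper bound (8) | Lower bound (3) |
|---|---|---|---|---|
| 0.05 | 1.687 | 1.387 | **1.293** | 1.248 |
| 0.10 | 1.473 | 1.212 | **1.099** | 1.015 |
| 0.20 | 1.168 | 0.920 | **0.835** | 0.663 |

The computation behind (18) also gives a closed-form bound, which is useful for small alphabets when $d$ is large. Appendix A shows that
$$H(Y|X)\ge\frac{d\log16}{1+d}\,(Np-\mathbb ER)-O(1).\tag{23}$$
Combining this with (7) for $\beta=d\log16/(1+d)$ gives, for all $q\ge2$ and $0<d<1$,
$$C_q(d)\le(1-d)\log\big(1+(q-1)16^{-d/(1+d)}\big).\tag{24}$$
Table II compares (24) with (1), again evaluated using [9]. The computations of [9] enter only our numerical examples, and none of the proofs.

**Table II. Upper bounds on $C_4(d)$ and $C_8(d)$, in bits.**

| $d$ | $q=4$, (1) | $q=4$, (24) | $q=8$, (1) | $q=8$, (24) |
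|---|---|---|---|---|
| 0.5 | 0.631 | **0.566** | 1.131 | **0.959** |
| 0.7 | 0.367 | **0.291** | 0.667 | **0.509** |
| 0.9 | 0.123 | **0.086** | 0.223 | **0.153** |

## VII. Conclusions

We have compared the capacities of deletion channels over any two alphabets of sizes $q>r\ge2$ by removing one letter at a time. For $0<d<1$, the resulting inequality extends and strictly improves that of Rahmati and Duman. Its correction term has the right order in the alphabet sizes for fixed $d$, and in $d$ for fixed alphabet sizes. For fixed $d$, we have also determined the capacity up to $O(q^{-2})$.

The best universal constant in (8) remains open. Letting $q\to\infty$, $r\to\infty$ and $d\to0$ in (22), in this order, shows that it is at most $\log4$.

## Appendix A. Proofs of (17), (18), (19) and (23)

It suffices to treat a fixed input $x$. Put $t_0=0$, and put $t_j=\infty$ and $Y_j=*$ for $j>M$. Given the earlier survivors, with $t_{j-1}=s\le N$, we have $t_j=u$ with probability $pd^{u-s-1}$ for $s<u\le N$.

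Let $\omega_s=\sum_{j\ge1}P(t_{j-1}=s)$. Thus $\omega_0=1$ and $\omega_s=p$ for $1\le s\le N$. For $1\le u\le N$,
$$\sum_{s<u}\omega_sd^{u-s-1}=1.\tag{25}$$
A *match* is a pair $u<u'$ with $x_u=x_{u'}$, and we write $\ell=u'-u$. Let $R'$ count the indices $i$ with $Y_i=Y_{i+2}$. Then $R'\le R+T$, and
$$\mathbb ER=\sum_{\rm matches}p^2d^{\ell-1},\qquad\mathbb ER'=\sum_{\rm matches}(\ell-1)p^3d^{\ell-2}.\tag{26}$$

For weights $w_1\ge\dots\ge w_n>0$ with sum $w$, we have
$$\sum_iw_i\log\frac w{w_i}\le\sum_{i<k}w_k\log\frac{4w_i}{w_k}.\tag{27}$$
Indeed, $\log(w/w_i)\le\sum_{k\ne i}\log(1+w_k/w_i)$. A pair $i<k$ with $y=w_k/w_i$ then contributes $w_i[(1+y)\log(1+y)-y\log y]$. By convexity, $(1+y)\log(1+y)\le y\log4$ on $[0,1]$, which proves (27).

*Proof of (17).* We have $H(S|Y)\le\sum_jH(t_j|t_{j-1},Y_j)$. For each $s$ and each value of $Y_j$, apply (27) to the weights $pd^{u-s-1}$ of the positions $u>s$ carrying that letter. By (25) and (26),
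$$H(S|Y)\le\sum_{\rm matches}pd^\ell\log\frac4{d^\ell}=\frac dp\log\frac4d\;\mathbb ER+\frac{d^2}{p^2}\log\frac1d\;\mathbb ER'.$$
Now use $d\log(1/d)\le p$ and $R'\le R+T$. ∎

*Proof of (19).* This time we use $H(S|Y)\le\sum_jH(t_j|t_{j-1},Y_j,Y_{j+1})$. Fix $s$, and let $w_c(u)=P(t_j=u,Y_{j+1}=c\,|\,t_{j-1}=s)$. Then $w_*(u)=pd^{N-s-1}$, and for a letter $c$,
$$w_c(u)=\sum_{v>u:\,x_v=c}p^2d^{v-s-2}.$$
These weights are nonincreasing in $u$. Apply (27) for each value of $(Y_j,Y_{j+1})$, omitting zero weights. A match with $u>s$ contributes at most
$$\sum_cw_c(u')\log4+\sum_cw_c(u')\log\frac{w_c(u)}{w_c(u')}.$$
Since $\sum_cw_c(u')=pd^{u'-s-1}$, the first terms add up to $(d/p)(\log4)\mathbb ER$, by (25) and (26).

In the second sum, $c=*$ contributes nothing. For a letter $c$, the inequality $\log(1+z)\le\sqrt z$ bounds the term by
$$\sqrt{w_c(u')\,(w_c(u)-w_c(u'))}\le\sum_{\substack{u<v\le u'<v'\\x_v=x_{v'}=c}}p^2d^{(v+v')/2-s-2}.$$
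By (25) and $v>u$, the second terms therefore add up to at most
$$\frac{p^2}d\sum_{\text{crossings of }x}d^{(v'-u)/2}.\tag{28}$$

A crossing of $x$ survives with probability at least $p^4$. It then becomes a crossing of $Y$, whose span $j'-i$ is at most $3$ plus the number of other survivors between $u$ and $v'$. Its expected contribution to $\Psi$ is thus at least
$$\frac{p^4}8\Big(\frac{1+d}2\Big)^{v'-u}\ge\frac{p^4}8\,d^{(v'-u)/2}.$$
Distinct surviving crossings of $x$ give distinct crossings of $Y$. Hence (28) is at most $8\,\mathbb E\Psi/(dp^2)$. ∎

*Proofs of (18) and (23).* Let $\sigma_s$ be the law of $Y_j$ given $t_{j-1}=s$, and put $\|\sigma_s\|^2=\sum_c\sigma_s(c)^2$. The symbol $*$ has probability $d^{N-s}$. For $u\le u'$, summing a geometric series gives
$$\sum_{s<u}\omega_s\,p^2d^{u+u'-2s-2}=\frac{p^2d^{u'-u}}{1+d}\big(1+d^{2u-1}\big).$$
Sum this once over $u=u'$ and twice over the matches. The terms containing $d^{2u-1}$ and the symbol $*$ contribute $O(1)$ in total. By (26),
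$$\sum_s\omega_s\|\sigma_s\|^2=\frac{Np^2+2d\,\mathbb ER}{1+d}+O(1).\tag{29}$$
Inequality (18) follows from $\|\sigma_s\|^2\ge(1-d^{N-s})^2/q$ and $\sum_s\omega_s=Np+1$.

For (23), we use the standard bound $H_b(v)\ge4v(1-v)\log2$ for $0\le v\le1$; see [15]. It implies $H(\sigma)\ge(1-\|\sigma\|^2)\log4$ for every finite law $\sigma$. To see this, merge two atoms of masses $v$ and $w$. The left side drops by at least $4vw\log2$, and the right side drops by exactly this amount. After all atoms are merged, both sides are zero. Consequently,
$$H(Y)\ge\sum_jH(Y_j|t_0,\dots,t_{j-1})=\sum_s\omega_sH(\sigma_s)\ge\Big(Np-\sum_s\omega_s\|\sigma_s\|^2\Big)\log4.$$
Substituting (29) gives (23). ∎

## Appendix B. Proof of Inequality (13)

For $W$ uniform on $\{1-k,3-k,\dots,k-1\}$ and $\theta\ne0$, Euler's product for $\sinh$ gives
$$\mathbb Ee^{\theta W}=\frac{\sinh k\theta}{k\sinh\theta}=\prod_{n\ge1}\frac{1+k^2\theta^2/(\pi n)^2}{1+\theta^2/(\pi n)^2}\le\prod_{n\ge1}\exp\frac{(k^2-1)\theta^2}{(\pi n)^2}=\exp\frac{(k^2-1)\theta^2}6.$$
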